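# A Peeling Rule for Complete Causal Identification with Background Knowledge

Claude

*Autonomous unpublished manuscript*

## Abstract

Background knowledge (BK) can determine causal relations that a partial ancestral graph (PAG) leaves open. Wang, Tao and Zhou (2024) gave two sound rules for deriving such relations, and Wang and Zhou (2026) showed that deriving all of them is NP-hard once a single ∘→ edge is declared bidirected. We prove that no other kind of edge mark causes hardness. We give a polynomial-time rule that subsumes the two earlier rules and is sound for arbitrary BK, with or without selection bias. Together with two known rules, it is complete for all BK that declares no ∘→ edge bidirected. For arbitrary BK, it finds every identifiable mark in time $2^r\,\mathrm{poly}(d)$, where $d$ is the number of variables and $r$ counts only certain circles next to the declared edges. As an application, we list the adjustment sets for the possible causal effects with polynomial delay.

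## 1. Introduction

When some variables are latent, conditional independences determine a maximal ancestral graph (MAG) only up to Markov equivalence. The class is summarized by a PAG, whose circles are the marks on which its members disagree (Ali et al., 2005; Zhang, 2008). An expert or an experiment may settle some circles, and one then wants to know which other marks follow. Meek (1995) answered this question for models without latent variables.

With latent variables, complete rules are known for tiered BK (Andrews et al., 2020) and for local BK, which fixes all marks at chosen vertices (Wang, Qin and Zhou, 2023b; Wang, Du and Zhou, 2024). For general BK, Wang, Tao and Zhou (2024) proved the soundness of two rules, $\mathcal R_{12}$ and $\mathcal R_{13}$. Venkateswaran and Perković (2024) found further rules. Assuming no selection bias, they proved completeness under several graphical conditions, notably for the circle component, and gave a procedure for checking other instances. Wang, Du and Zhou (2025) studied BK at a single vertex.

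The strongest results we know are those of Wang and Zhou (2026). They prove NP-hardness for one BK arrowhead on a ∘→ edge. In polynomial time they identify all marks when BK consists of tails, and all arrowheads when BK concerns one vertex. For general BK they need time $2^k\,\mathrm{poly}(d)$, where $k$ counts all remaining circles at all vertices that carry BK.

This paper makes two contributions.

First, we strengthen the soundness theorem of Wang, Tao and Zhou to a completeness theorem. A BK mark is a tail or an arrowhead, and it lies on a ∘→ edge of the PAG or on some other edge. Three of these four kinds of marks can be incorporated completely in polynomial time, in any number and any mixture (Theorem 2). The fourth kind is the one known to be hard. For arbitrary BK, the exponent $k$ drops to a parameter $r\le k$, which can be zero when $k$ is quadratic in $d$ (Theorem 3).

Second, we improve their application to *set determination*, the task of finding the possible causal effects of one variable on another. Their method keeps two exponential searches. Ours has delay $O(d^5)$ (Theorem 5). The proofs are in the appendix.

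## 2. Preliminary

Graphs are simple, with vertex set $\mathbf V$, $d$ vertices and $m$ edges. We write $A$ ←∗ $B$, $A$ –∗ $B$ and $A$ ∘–∗ $B$ when the mark at $A$ on the edge $AB$ is an arrowhead, a tail and a circle, respectively.

A path $\langle V_0,\dots,V_k\rangle$ is a *tail path* if $V_i$ –∗ $V_{i+1}$ for every $i$. It is a *forward path* if $V_i$ ←∗ $V_{i+1}$ for no $i$. We write $A\preceq_H B$ if $A=B$ or $H$ has a forward path from $A$ to $B$.

A graph without circles is *ancestral* (Richardson and Spirtes, 2002) if:

- **(A1)** there is no edge $A$ ←∗ $C$ together with a tail path from $A$ to $C$;
- **(A2)** no endpoint of an undirected edge carries an arrowhead.

It is a *MAG* if, in addition, any two nonadjacent vertices can be m-separated.

Fix a Markov equivalence class and call its MAGs *members*. When selection bias is excluded, only MAGs without undirected edges count as members. Section 3 covers both settings. The PAG $\mathcal P$ shows the marks shared by all members and has circles elsewhere. We abbreviate $\preceq_{\mathcal P}$ to $\preceq$.

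A *refinement* $H$ is obtained from $\mathcal P$ by replacing some circles, for example by those marks that BK specifies. A member is *consistent with* $H$ if it has all non-circle marks of $H$. If such a member exists, $H$ is *consistent* and the BK is *correct*. A mark is *identifiable* if all members consistent with $H$ have it. A consistent $H$ is *complete* if it shows every identifiable mark. It is *balanced* if $A$ ∗→ $B$ ∘–∗ $C$ always implies $A$ ∗→ $C$.

An edge is *inner* if it has no arrowhead in $\mathcal P$, and *outer* otherwise. Thus a new arrowhead on an outer edge turns a ∘→ edge of $\mathcal P$ into ↔. Finally, $\mathbf F(V)$ is the set of neighbors $W$ of $V$ such that $\mathcal P$ has no arrowhead at $V$ on $VW$.

## 3. Proposed Rules

A MAG can be dismantled by repeatedly deleting a vertex that has no children. Our rule checks whether a refinement still permits this. Vertex elimination was used by Dor and Tarsi (1992) to extend partially directed graphs, and by Akbari et al. (2021) to learn MAGs. The added ingredient here is that a deleted vertex keeps constraining the others while inner marks tie it to the remaining vertices.

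**Definition 1 (Peeling).** Let $H$ be a refinement and $\mathbf Z\subseteq\mathbf V$. Let $\mathbf Z^H$ be the least superset of $\mathbf Z$ that contains $C$ whenever it contains $B$ and $CB$ is an inner edge with $C$ ∗→ $B$ or $C$ –∗ $B$ in $H$. A vertex $V\in\mathbf Z$ is *peelable from* $\mathbf Z$ if:

1. $H$ has no edge $V$ –∗ $W$ with $W\in\mathbf Z$;
2. $\mathbf F(V)\cap\mathbf Z^H$ is a clique.

A *peeling* of $H$ starts from $\mathbf V$, removes peelable vertices one at a time, and ends at a *remainder* none of whose vertices carries an arrowhead in $H$. When selection bias is excluded, the remainder must be empty.

**Definition 2 (Refuted).** Let $\mathbf S_X$ be the set of $V$ with $V$ ∗→ $X$ in $H$. An *$X$-peeling* is a peeling that removes no vertex of $\mathbf S_X$ while $X$ is present. We call $H$ *refuted* if it violates (A1) or has no $X$-peeling for some vertex $X$.

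We use three rules. The first is the tail part of $\mathcal R_1$ and $\mathcal R_7$ of Zhang (2008). The second is the tail part of $\mathcal R_4'$ of Wang, Qin and Zhou (2023b).

- **$\mathcal R_1^-$.** If $A$ ∗→ $B$ ∘–∗ $C$ or $A$ –∗ $B$ ∘–∗ $C$, with $A,C$ nonadjacent, then orient $B$ –∗ $C$.
- **$\mathcal R_4^-$.** Let $\langle V_0,\dots,V_k\rangle$, $k\ge3$, be a path with nonadjacent ends. Suppose each of $V_1,\dots,V_{k-2}$ is a collider on it and has a tail toward $V_k$. If $V_{k-1}$ ∘–∗ $V_k$, then orient $V_{k-1}$ –∗ $V_k$.
- **$\mathcal R_\star$.** If replacing a circle by one of the two marks gives a refuted graph, then replace it by the other mark.

The *closure* of a refinement is the result of applying these rules until none applies.

**Example.** Let $\mathcal P$ consist of $C$ ∘–∘ $B$ ∘–∘ $D$ and two nonadjacent vertices $A,T$, each with ∘→ edges into $B,C,D$. Let BK be $B$ ←∗ $D$, and try $A\leftrightarrow C$. An $A$-peeling keeps $C$ until $A$ is removed. While $B$ and $C$ are present, $\mathbf Z^H$ contains the nonadjacent pair $C,D$, even after $D$ has been removed. So neither $A$ nor $B$ can be peeled, and $\mathcal R_\star$ orients $A\to C$.

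**Algorithm 1: Testing whether $H$ is refuted**

1. If $H$ violates (A1), return "refuted".
2. For each $X$, start from $\mathbf V$ and remove peelable vertices as long as possible, sparing $\mathbf S_X$ while $X$ is present. If what is left is not a permitted remainder, return "refuted".
3. Return "not refuted".

**Theorem 1.** *The three rules are sound for arbitrary correct BK, and the closure can be computed in time $O(m^2d^4)$. Without selection bias, $\mathcal R_\star$ makes every orientation that $\mathcal R_{12}$ or $\mathcal R_{13}$ makes.*

An arrowhead $A$ ←∗ $C$ of $H$ is *loose* if the edge is outer and $A\preceq_H C$. A *base* is a consistent refinement that is closed under $\mathcal R_1^-$ and $\mathcal R_4^-$ and has no loose arrowhead. Every PAG is a base, and so is every complete balanced refinement (Lemma 1). The following is our main result.

**Theorem 2.** *Add correct BK to a PAG, or to any base, and let $H$ be the closure.*

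*(a) If the BK puts no arrowhead on an outer edge, then $H$ is complete.*

*(b) If all arrowheads that it puts on outer edges are at one vertex $X$, then $H$ shows every identifiable mark, except possibly tails on outer edges at vertices other than $X$.*

**Remark 1.** Unless P = NP, no polynomial-time rules can dispense with the hypothesis of (a) or the exception in (b). Given one arrowhead on an outer edge, it is coNP-hard to decide whether a tail on a disjoint outer edge is identifiable (Wang and Zhou, 2026, Lemma 1 and Theorem 1). The input graphs of that paper are complete and balanced. So (a) contains its guarantee for tail-only BK, and (b) contains its guarantee on arrowheads for BK at one vertex. Both parts allow, in addition, any number of arrowheads on inner edges.

Arrowheads on outer edges are harmless when the circles near them have been settled.

**Definition 3 (Critical circle).** A circle $A$ ∘–∗ $B$ in a refinement $H_0$ is *critical* if some edge $A$ ∘→ $C$ of $\mathcal P$ is $A\leftrightarrow C$ in $H_0$, and $B\preceq_{H_0}C$.

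**Proposition 1.** *The closure $H$ of a consistent refinement $H_0$ is a base, and hence complete, if (i) $H_0$ has no critical circle, or (ii) $H$ has no circle on an outer edge.*

Local BK satisfies (i), because it leaves no circle at $A$. Tiered BK satisfies (i), because $B\preceq_{H_0}C$ places $B$ in an earlier tier than $A$. Condition (i) is preserved when bodies of BK are combined. The rules are therefore complete for every mixture of local BK, tiered BK, tails and inner arrowheads.

**Theorem 3.** *Let $H_0$ be any refinement, with $r$ critical circles. In time $2^r\,\mathrm{poly}(d)$ one can decide whether $H_0$ is consistent and, if so, find every identifiable mark.*

**Remark 2.** The proof branches on circles, as Wang and Zhou do. Every critical circle is at a vertex carrying BK, so taking all known marks at these vertices as BK gives $r\le k$. A complete graph with one BK arrowhead per vertex has $r=0$ and $k=d(d-2)$.

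## 4. Application on Set Determination

In this section there is no selection bias, and $X\ne Y$ are the treatment and the outcome. The input is a base $H$ in which no edge $A$ ←∗ $C$, inner or outer, has $A\preceq_H C$.

By Lemma 1, $H$ can be a PAG. It can also be the complete balanced graph obtained from local BK (Wang, Qin and Zhou, 2023b). Known directed edges can be added to either, by recording only their tails and applying $\mathcal R_1^-$ and $\mathcal R_4^-$.

### 4.1. Revisiting Latest Results

Let $\mathcal M$ be a MAG with $X\in\mathrm{Anc}(Y,\mathcal M)$. Let $\mathbf W(\mathcal M)$ be the set of $V\neq X$ joined to $X$ by a collider path that lies in $\mathrm{Anc}(Y,\mathcal M)$ and has an arrowhead at $X$. This is D-SEP$(X,Y)$ in $\mathcal M$ with the edges out of $X$ deleted.

Wang, Qin and Zhou (2023a) proved that some DAG represented by $\mathcal M$ has an observed adjustment set exactly when $\mathbf W(\mathcal M)$ contains no descendant of $X$. In that case $\mathbf W(\mathcal M)$ is such a set. Set determination therefore reduces to listing

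$$\mathcal W=\{\mathbf W(\mathcal M):\ \mathcal M\text{ consistent with }H,\ X\in\mathrm{Anc}(Y,\mathcal M),\ \mathbf W(\mathcal M)\cap\mathrm{De}(X,\mathcal M)=\emptyset\}.$$

The method PAGrules of Wang, Tao and Zhou (2024) tests one candidate set in polynomial time. However, it loops over all assignments of the circles at $X$, and then over the candidate sets. On a star of ∘–∘ edges centered at $X$, the first loop has $2^{d-1}$ iterations although $|\mathcal W|=d-1$.

### 4.2. Utilizing Peelings

A set is *stable* if it can be reached from $\mathbf V$ by removing peelable vertices in $H$. Every set $\mathbf S$ has a least stable superset $\mathrm{hull}(\mathbf S)$, which can be found greedily (Appendix B).

Let $\Gamma(\mathbf N)$ be the set of $V\ne X$ joined to $X$ by a collider path of $H$ whose interior vertices lie in $\mathbf N$. Single edges count as collider paths. Let $\Gamma^+(\mathbf N)$ be the set of $V$ for which such a path has an interior vertex or an arrowhead at $X$.

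**Definition 4 (Witness).** A pair $(\mathbf N,\mathbf Z)$ with $X\notin\mathbf N$ and $\mathbf N\cup\{X,Y\}\subseteq\mathbf Z$ is a *witness* if:

1. $\Gamma^+(\mathbf N)\cap\mathbf Z\subseteq\mathbf N$;
2. some peeling passes through $\mathbf Z$, $\mathbf N\cup\{X\}$ and $\mathbf N$ in such a way that every $V\in\mathbf Z\setminus\{Y\}$ has an edge in $H$, without an arrowhead at $V$, to a vertex of $\mathbf Z$ removed before $V$.

**Theorem 4.** *$\mathcal W=\{\Gamma(\mathbf N)\cap\mathbf N:\ (\mathbf N,\mathbf Z)\text{ is a witness}\}$.*

To decide whether a partial choice extends to a set in $\mathcal W$, it suffices to examine one pair.

**Algorithm 2: Test$(\mathbf I,\mathbf O)$**

1. Set $\mathbf N\leftarrow\mathbf I$.
2. Repeat the following until $\mathbf N$ is unchanged:
   - $\mathbf Z\leftarrow\mathrm{hull}(\mathbf N\cup\{X,Y\})$;
   - $\mathbf N\leftarrow(\mathrm{hull}(\mathbf N\cup\{X\})\setminus\{X\})\cup(\Gamma^+(\mathbf N)\cap\mathbf Z)$.
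3. Accept exactly when $(\mathbf N,\mathbf Z)$ is a witness and $\mathbf N\cap\mathbf O=\emptyset$.

**Proposition 2.** *Suppose $\mathbf I\cup\mathbf O\subseteq\Gamma(\mathbf I)$. Then Test accepts if and only if some set in $\mathcal W$ contains $\mathbf I$ and avoids $\mathbf O$.*

### 4.3. The Algorithm for Set Determination

We use backtracking with an extension test (Read and Tarjan, 1975), which van der Zander et al. (2019) applied to adjustment sets in a single graph.

**Algorithm 3: List$(\mathbf I,\mathbf O)$**

1. If Test$(\mathbf I,\mathbf O)$ rejects, return.
2. If $\Gamma(\mathbf I)=\mathbf I\cup\mathbf O$, output $\mathbf I$ and return.
3. Choose $V\in\Gamma(\mathbf I)\setminus(\mathbf I\cup\mathbf O)$. Call List$(\mathbf I\cup\{V\},\mathbf O)$ and List$(\mathbf I,\mathbf O\cup\{V\})$.

**Theorem 5.** *List$(\emptyset,\emptyset)$ outputs exactly the sets in $\mathcal W$, each once, with delay $O(d^5)$ and in polynomial space.*

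The delay is measured per adjustment set. Different sets may give the same effect.

## 5. Conclusion

Among edge marks, declaring ∘→ edges bidirected is the only obstacle to complete causal identification in polynomial time. Peeling handles all other marks, and confines exhaustive search to the critical circles. We leave open whether set determination has polynomial delay under arbitrary inner arrowheads, and whether one can efficiently list just one adjustment set per distinct effect.

## A. Detailed Preliminary

### A.1. Preliminary about Graphs

A *collider path*, or *collider walk*, has two arrowheads at each interior position. A collider path is *minimal* if no proper subsequence with the same ends is a collider path. Subsequences preserve order. An *inducing path* is a collider path each of whose interior vertices is an ancestor of one of its ends.

We use three published results.

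- **(F1)** Two MAGs are Markov equivalent if and only if they have the same skeleton and the same minimal collider paths (Zhao et al., 2005). Equivalence can be tested in polynomial time (Ali et al., 2009).
- **(F2)** An ancestral graph is a MAG if and only if no inducing path joins two nonadjacent vertices (Richardson and Spirtes, 2002).
- **(F3)** A PAG is balanced (Ali et al., 2005; Zhang, 2008, Lemma A.1).

By (F1), every minimal collider path of a member is a collider path in $\mathcal P$. This includes every unshielded collider. We also need two elementary facts.

- **(F4)** A collider walk between distinct vertices has a subsequence with the same ends that is a minimal collider path. Indeed, a shortest subsequence that is a collider walk has no repeated vertex, since a repetition could be cut out.
- **(F5)** In an ancestral graph, if $\langle A,B,C\rangle$ is not a collider and $A$ ∗→ $B$ or $A$ –∗ $B$, then $B$ –∗ $C$. Indeed, either $AB$ has an arrowhead at $B$, or it is undirected and (A2) applies. By (A1), a shortest tail path has no chord. It is therefore a tail path in every ancestral graph that has the same skeleton, the same unshielded colliders, and its first tail.

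### A.2. Preliminary about Orientation Rules

The rules of Wang, Tao and Zhou (2024) turn $A$ ∘–∗ $B$ into $A$ ←∗ $B$. Put $\mathbf S=\mathbf S_A\cup\{A\}$. Call $K$ *reached* if there is an uncovered possible directed path $\langle A,B,\dots,K\rangle$. Such a path is a forward path whose consecutive triples are unshielded.

- $\mathcal R_{13}$ applies if a reached vertex is an ancestor of $\mathbf S$.
- $\mathcal R_{12}$ applies if there is an uncovered path $K_1$ ∘–∘ $\cdots$ ∘–∘ $K_t$, $t\ge2$, of reached vertices outside $\mathbf S\cup\{B\}$, with $\mathcal F_{K_1}\not\subseteq\mathcal F_{K_2}$ and $\mathcal F_{K_t}\not\subseteq\mathcal F_{K_{t-1}}$. Here $\mathcal F_K$ is the set of neighbors of $K$ in $\mathbf S$ toward which $K$ has no tail.

## B. Complexity Analysis

Peelability is *monotone*. If $V$ is peelable from $\mathbf Z$, then it is peelable from every subset of $\mathbf Z$ that contains it. It also stays peelable when marks added to $\mathcal P$ are turned back into circles.

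The side conditions in Definitions 2 and 4 also persist as more vertices are removed. Hence a maximal greedy sequence removes every vertex that any permitted sequence removes: the first one that it missed would still be removable. This justifies Algorithm 1. It also gives a greedy test for condition 2 of Definition 4, applied between consecutive prescribed sets.

If $\mathbf Z$ and $\mathbf Z'$ are stable, we can run the removal sequence of $\mathbf Z'$ on $\mathbf Z$, skipping absent vertices, and reach $\mathbf Z\cap\mathbf Z'$. So stable sets are closed under intersection, and one sequence passes through any chain of stable sets. Greedily removing vertices outside $\mathbf S$ yields $\mathrm{hull}(\mathbf S)$.

A greedy run costs $O(d^3)$. Recompute $\mathbf Z^H$ in time $O(d^2)$ after each removal. For each $V$, maintain the number of nonadjacent pairs in $\mathbf F(V)\cap\mathbf Z^H$. Updating these counts costs $O(d^2)$ whenever a vertex leaves $\mathbf Z^H$.

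Algorithm 1 therefore costs $O(d^4)$. The closure takes at most $2m$ orientations, each found by $O(m)$ tests. The other two rules, and the sets $\Gamma$ and $\Gamma^+$, need only graph searches. This gives $O(m^2d^4)$ for the closure. Algorithm 2 has at most $d$ rounds and costs $O(d^4)$.

## C. Proof

### C.1. Proof of Theorem 1

The first lemma is a form of a known property of PAGs (Zhang, 2008).

**Lemma 1.** *In a complete balanced refinement $H$, and in particular in $\mathcal P$, no edge $A$ ←∗ $C$ has $A\preceq_H C$.*

*Proof.* Take a counterexample whose forward path $A=U_0,\dots,U_k=C$ is shortest. Then $k\ge2$.

Suppose $k=2$. If $A$ ∘–∗ $U_1$, balance gives $U_1$ ←∗ $C$. If $A$ –∗ $U_1$, then (A1) and completeness give the same arrowhead. Either way the path is not forward.

Suppose $k\ge3$. A chord $U_iU_j$, $i<j$, of the cycle formed with $AC$ would give a smaller counterexample if it had an arrowhead at $U_i$, and would shorten the path otherwise. So the cycle is chordless. Its triples centered at $U_0,\dots,U_{k-1}$ are not colliders in $H$, hence not in any member. By (F5), starting from $C$ ∗→ $U_0$, the path is a tail path in each consistent member. This contradicts (A1). ∎

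Call the equivalence classes of the preorder $\preceq$ *cells*. By Lemma 1, an edge is inner exactly when its ends lie in one cell. By (F1), a collider of a member that uses an inner edge is shielded.

Call $\mathbf Z$ *anterior* in a member $\mathcal M$ if it contains all endpoints of undirected edges and every vertex with a tail toward $\mathbf Z$. A *sink* of $\mathbf Z$ is a vertex of $\mathbf Z$ that has no tail toward $\mathbf Z$ in $\mathcal M$.

**Lemma 2.** *Let $\mathcal M$ be consistent with $H$. Every sink $V$ of an anterior set $\mathbf Z$ is peelable from $\mathbf Z$. Consequently, removing sinks gives a peeling of $H$ through any prescribed chain of anterior sets.*

*Proof.* Condition 1 of Definition 1 is clear. For condition 2 we first prove a claim. Marks refer to $\mathcal M$.

*Claim.* Each $U\in\mathbf F(V)\cap\mathbf Z^H$ is joined to $V$ by a collider path that has an arrowhead at $V$ and whose other vertices lie in the cell of $U$.

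If $U\in\mathbf Z$, take the edge $VU$. Otherwise there is a path of inner edges
$$U_0\leftarrow\!\ast\ U_1\leftarrow\!\ast\ \cdots\leftarrow\!\ast\ U_j=U,\qquad U_0\in\mathbf Z.$$
This follows from the definition of $\mathbf Z^H$, because a tail at a vertex outside $\mathbf Z$ belongs to a directed edge. Take a shortest such path. Then $U_1,\dots,U_j\notin\mathbf Z$, and $U_0\leftrightarrow U_1$ because $\mathbf Z$ is anterior.

Suppose $U_{i-1}\leftrightarrow U_i$ and $i<j$. The collider at $U_i$ is shielded, by an inner edge. As the path is shortest, $U_{i-1}$ –∗ $U_{i+1}$. Now (A1) gives $U_i\leftrightarrow U_{i+1}$. So the whole path is bidirected, and if $U_0=V$ we are done.

Let $U_0\ne V$. If $V$ is adjacent to $U_i$ with $i\ge1$, then $V$ ∗→ $U_i\leftrightarrow U_{i-1}$, so $V$ is adjacent to $U_{i-1}$. Hence $V$ is adjacent to every $U_i$. Since $V$ is a sink, $V$ ←∗ $U_0$. Take the largest $i$ with $V$ ←∗ $U_i$. If $i\ge1$, this edge is bidirected because $\mathbf Z$ is anterior. If $i=0$, then $V\to U_1\leftrightarrow U_0$, and it is bidirected by (A1). The path $V\leftrightarrow U_i\leftrightarrow\cdots\leftrightarrow U$ proves the claim.

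Now suppose $U,U'\in\mathbf F(V)\cap\mathbf Z^H$ are distinct and nonadjacent. Join their paths at $V$ to get a collider walk from $U$ to $U'$. Its vertices up to $V$ are $\preceq U$, and its vertices from $V$ on are $\preceq U'$.

By (F4), the walk has a minimal collider subsequence $\langle U,C_1,\dots,C_s,U'\rangle$, with $s\ge1$. This is a collider path in $\mathcal P$, so Lemma 1 gives $C_1\not\preceq U$ and $C_s\not\preceq U'$. The first relation places $C_1$ after $V$ on the walk. Then $C_s$ also comes after $V$, which contradicts the second relation.

For the last statement, the endpoints of undirected edges form the least anterior set, and they carry no arrowheads. If $\mathbf Z'\subsetneq\mathbf Z$ are anterior, then $\mathbf Z$ has a sink outside $\mathbf Z'$, because there is no directed cycle. Removing this sink leaves an anterior set. ∎

*Proof of Theorem 1.* The running time is shown in Appendix B. Rule $\mathcal R_1^-$ is sound by (F1) and (F5).

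For $\mathcal R_4^-$, suppose a consistent member has $V_{k-1}$ ←∗ $V_k$. By (A1) it has $V_{k-1}$ ←∗ $V_{k-2}$, so the path is a collider path. In a minimal collider subsequence, the vertex before $V_k$ is interior and has an arrowhead on its edge to $V_k$. It must be $V_{k-1}$. So this arrowhead is in $\mathcal P$, which contradicts the circle.

For $\mathcal R_\star$, we show that a refinement with a consistent member $\mathcal M$ is not refuted. It clearly satisfies (A1). If $\mathbf S_X\neq\emptyset$, the least anterior set containing $\mathbf S_X$ omits $X$, by (A1) and (A2). Lemma 2 gives a peeling through this set, which is an $X$-peeling. If $\mathbf S_X=\emptyset$, any peeling from Lemma 2 will do.

It remains to compare with $\mathcal R_{12}$ and $\mathcal R_{13}$. We use the following observation.

(†) If $\langle U,V,W\rangle$ is unshielded and $W\in\mathbf F(V)$, then $V$ is not peelable while $U$ and $W$ are both present.

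Indeed, if $U\in\mathbf F(V)$, condition 2 fails. Otherwise $U$ ∗→ $V$ in $\mathcal P$, so $V$ –∗ $W$ in $\mathcal P$ and condition 1 fails.

Suppose one of the two rules applies to $A$ ∘–∗ $B$. Put a tail at $A$, and suppose there is an $A$-peeling. It removes $B$ before $A$. Applying (†) along the defining paths, it removes every reached vertex before $A$, hence while all of $\mathbf S$ is present. By condition 1, no reached vertex is an ancestor of $\mathbf S$. This settles $\mathcal R_{13}$.

For $\mathcal R_{12}$, take $C_1\in\mathcal F_{K_1}\setminus\mathcal F_{K_2}$ and $C_2\in\mathcal F_{K_t}\setminus\mathcal F_{K_{t-1}}$. No $K_i$ has a tail toward $\mathbf S$. So $C_1$ is not adjacent to $K_2$, and $C_2$ is not adjacent to $K_{t-1}$. The first $K_i$ to be removed now contradicts (†).

In both cases the tail is refuted. ∎

### C.2. Proof of Theorem 2

**Lemma 3.** *Let $G$ be an ancestral graph that has the skeleton and all arrowheads of $\mathcal P$, and no undirected edge if selection bias is excluded. If every minimal collider path of $G$ is a collider path in $\mathcal P$, then $G$ is a member. In particular, $G$ is a member if some member has all arrowheads of $G$.*

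*Proof.* Let $\mathcal M$ be a member. Each minimal collider path of either $G$ or $\mathcal M$ is a collider path in the other. By (F4), they have the same minimal collider paths. By (F1) and (F2), it remains to exclude inducing paths between nonadjacent vertices of $G$.

Suppose $p=\langle V_0,\dots,V_k\rangle$ is one. Choose it to minimize first $k$, and then the sum of the directed distances from its interior vertices to $\{V_0,V_k\}$. It is a minimal collider path, hence a collider path in $\mathcal M$.

Fix an interior vertex $V_i$. Let $V_i\to W$ begin a shortest directed path to $\{V_0,V_k\}$ in $G$. We show that $\mathcal M$ has the tail at $V_i$ on this edge. By (F5) and (A2), $p$ is then an inducing path of $\mathcal M$, which is impossible.

Suppose instead that $V_i$ ←∗ $W$ in $\mathcal M$. Take the largest $j<i$ such that $j=0$ or $V_j$ is not a parent of $W$ in $G$. Then $V_j$ ∗→ $V_{j+1}\to W$ in $G$, so $V_j\ne W$.

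The path $\langle V_j,\dots,V_i,W\rangle$ is a collider path in $\mathcal M$. A minimal collider subsequence of it is a collider path in $G$, where $V_{j+1},\dots,V_i$ are parents of $W$. So the subsequence is the single edge $V_jW$. In $G$, this edge has an arrowhead at $W$ by (A1). If $j>0$, it is bidirected by the choice of $j$.

Choose $j'>i$ symmetrically. Then $\langle V_0,\dots,V_j,W,V_{j'},\dots,V_k\rangle$ is a collider walk of $G$, and its vertices are ancestors of $\{V_0,V_k\}$. By (F4), either it contains a shorter inducing path, or it is an inducing path of length $k$ with $W$ in place of $V_i$. Both contradict the choice of $p$.

For the last statement, let $\mathcal M$ have all arrowheads of $G$. A minimal collider path of $G$ is a collider path in $\mathcal M$. It has a subsequence that is a collider path in $\mathcal P$, and so in $G$. By minimality, this subsequence is the whole path. ∎

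The next lemma is the converse of Lemma 2 and is the main step. It does not assume that $H'$ is consistent.

**Lemma 4.** *Let $H'$ be obtained from a base $H$ by adding tails and inner arrowheads, and suppose $H'$ satisfies (A1). For every peeling of $H'$, there is a member $G$ consistent with $H'$ in which no removed vertex has a tail toward a vertex present at its removal.*

*Proof.* **Construction.** Put $\pi(V)=0$ on the remainder. Number the other vertices $\pi=1,2,\dots$ in reverse order of removal. Let
$$\mathbf Z_t=\{V:\pi(V)\le t\},\qquad \rho(V)=\min\{t:V\in\mathbf Z_t^{H'}\}.$$
Then $\rho\le\pi$, and Definition 1 gives:

- **(a)** If an inner edge has $C$ ∗→ $B$ or $C$ –∗ $B$ in $H'$, then $\rho(C)\le\rho(B)$.
- **(b)** If $\pi(V)>0$, then $\mathbf K(V)=\{W\in\mathbf F(V):\rho(W)\le\pi(V)\}$ is a clique.

Draw an *arc* from $V$ to $W$ if $H'$ has $V$ –∗ $W$. Also draw one if $H'$ has $V$ ∘–∗ $W$ and either $\pi(V)=0$ or $\rho(W)>\pi(V)$. Let $G$ have a tail at $V$ on an edge $VW$ if $W$ is reachable from $V$ along arcs, and an arrowhead otherwise.

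**$G$ is ancestral.** Reachability is transitive, which gives (A1). An arc from a vertex with $\pi>0$ strictly increases $\pi$. This proves the stated property of tails, and shows that undirected edges lie in the remainder. Vertices of the remainder have only tails, which gives (A2).

**$G$ has the marks of $H'$.** This is clear for tails. Suppose $H'$ has $A$ ←∗ $C$, so that $\pi(A)>0$, and suppose a path of arcs leads from $A$ to $C$. Then $A\preceq_H C$. Outer arrowheads of $H'$ belong to $H$ and are not loose, so $AC$ is inner. Hence the path lies in one cell and consists of inner edges.

By (a), $\rho$ does not decrease along arcs that are tails of $H'$. Along any other arc of the path, $\rho(V)\le\pi(V)<\rho(W)$. But (a) also gives $\rho(C)\le\rho(A)$. So the path is a tail path of $H'$, contrary to (A1).

**Free arrowheads.** Call an arrowhead $V$ ←∗ $W$ of $G$ *free* if $V\preceq_H W$. An arrowhead that is not free belongs to $H$. Moreover:

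- **(c)** If $V$ ←∗ $W$ is free, then $\pi(V)>0$ and $W\in\mathbf K(V)$.

Indeed, $V$ is not in the remainder, and $W\in\mathbf F(V)$ by Lemma 1. If the mark is a circle in $H'$, no arc was drawn, so $\rho(W)\le\pi(V)$. If it is an arrowhead in $H'$, the edge is inner as above, and (a) gives $\rho(W)\le\rho(V)\le\pi(V)$.

**$G$ is a member.** Suppose not. By Lemma 3, some minimal collider path of $G$ is not a collider path in $\mathcal P$. Take a shortest one, $p=\langle V_0,\dots,V_k\rangle$. Its ends are nonadjacent.

Let $\mathcal M$ be consistent with $H$. Then $p$ is not a collider path in $\mathcal M$. Otherwise some subsequence would be a collider path in $\mathcal P$ and in $G$, and would therefore equal $p$. In particular, $p$ has a free arrowhead at an interior vertex.

Suppose $k=2$. By (b) and (c), the two arrowheads at $V_1$ are not both free. So one belongs to $H$. The other does not, and is a circle in $H$. Then $\mathcal R_1^-$ applies to $H$, a contradiction.

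Now let $k\ge3$, and let an interior vertex $V_i$ carry a free arrowhead of $p$. We locate $V_i$ by the usual discriminating-path argument (cf. Ali et al., 2009).

Since $p$ is shortest, $V_{i-1}$ and $V_{i+1}$ are adjacent. Since $p$ is minimal, this chord has a tail at an interior vertex of $p$. Reversing $p$ if necessary, assume $V_{i-1}\to V_{i+1}$ with $i\ge2$.

Suppose $V_l\to V_{i+1}$ with $1\le l<i$, and $V_{l-1}$ is adjacent to $V_{i+1}$. By (A1), that edge has an arrowhead at $V_{i+1}$. Minimality then forces $l-1\ge1$ and $V_{l-1}\to V_{i+1}$. Hence there is $j\le i-2$ such that $V_j$ is not adjacent to $V_{i+1}$, while $V_{j+1},\dots,V_{i-1}$ are parents of $V_{i+1}$.

A minimal collider subsequence of $\langle V_j,\dots,V_{i+1}\rangle$ must end with $V_i,V_{i+1}$. If $(j,i+1)\ne(0,k)$, it is shorter than $p$, so $V_i$ ←∗ $V_{i+1}$ in $\mathcal P$. Then $V_i\not\preceq V_{i+1}$, and also $V_i\not\preceq V_{i-1}$ because $V_{i-1}\preceq V_{i+1}$. Neither arrowhead at $V_i$ would be free. Therefore
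$$i=k-1,\qquad V_1,\dots,V_{k-2}\text{ are parents of }V_k\text{ in }G.$$
By the same argument, the only other interior vertex that can carry a free arrowhead of $p$ is $V_1$. If it does, then $V_2,\dots,V_{k-1}$ are parents of $V_0$.

*Case 1: $V_1$ carries no free arrowhead of $p$.* Then $V_1,\dots,V_{k-2}$ are colliders on $p$ in $H$. Their marks toward $V_k$ are tails in $G$. They are tails in $H$ as well, by $\mathcal R_1^-$ for $V_1$ and then by $\mathcal R_4^-$ for each next vertex.

By $\mathcal R_4^-$ once more, the mark at $V_{k-1}$ toward $V_k$ is not a circle in $H$. It is an arrowhead in $G$, hence in $H$. By (A1), $\mathcal M$ then has $V_{k-1}$ ←∗ $V_{k-2}$. So $p$ is a collider path in $\mathcal M$, a contradiction.

*Case 2: $V_1$ carries one.* Then $V_1\preceq_H V_0$ or $V_1\preceq_H V_2$. Since $V_2\to V_0$ in $G$, we have $V_1\preceq_H V_0$ either way. By (c), $\rho(V_0)\le\pi(V_1)$. Symmetrically, $\rho(V_k)\le\pi(V_{k-1})$.

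Also $V_1\to V_k$ and $V_{k-1}\to V_0$. So both $V_0$ and $V_k$ lie in $\mathbf F(V_1)\cap\mathbf F(V_{k-1})$. Let $V$ be whichever of $V_1,V_{k-1}$ has the larger $\pi$. Then $V_0,V_k\in\mathbf K(V)$, contrary to (b). ∎

*Proof of Theorem 2.* Let $H_0$ be the base, and let $H'$ arise from $H$ by replacing one circle with either mark. In (a), let $X$ be the vertex carrying this circle. In (b), exclude the case in which the new mark is an outer arrowhead at a vertex other than $X$. It suffices to find a member that has the marks of $H_0$, the BK and the new mark.

Since $\mathcal R_\star$ does not apply to $H$, the graph $H'$ satisfies (A1) and has an $X$-peeling. Let $H''$ consist of $H_0$ together with all tails and inner arrowheads of $H'$. It satisfies (A1), and by monotonicity the same sequence is a peeling of $H''$.

Lemma 4 gives a member $G$ consistent with $H''$. Every required mark that is missing from $H''$ is an arrowhead $X$ ←∗ $V$ of $H'$. For such a mark, the peeling removes $X$ while $V$ is present. So $G$ has this arrowhead too. ∎

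### C.3. Proof of Proposition 1

It suffices to show that $H$ has no loose arrowhead. Completeness then follows from Theorem 2(a) with empty BK.

**(i)** Fix $\mathcal M$ consistent with $H_0$, and hence with $H$. Consider an edge $A$ ∘→ $C$ of $\mathcal P$ that is bidirected in $H_0$. Let $\mathbf R=\{V:V\preceq_{H_0}C\}$. Let $\mathbf D$ consist of $A$ and all vertices reached from it by tail paths of $\mathcal M$. The set $\mathbf Z_{AC}=\mathbf R\setminus\mathbf D$ contains $C$ but not $A$.

We claim that $H$ has $B$ ←∗ $W$ on every edge with $B\notin\mathbf Z_{AC}$ and $W\in\mathbf Z_{AC}$. For $B\notin\mathbf R$, this follows from the definition of $\mathbf R$.

Otherwise, take a shortest tail path $A=U_0,\dots,U_k=B$ in $\mathcal M$, possibly with $k=0$. It is chordless and lies in $\mathbf R$. By hypothesis, $A$ has no circle toward $\mathbf R$. So, by $\mathcal R_1^-$, the path is a tail path in $H$.

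Let $U_i$ be its first vertex adjacent to $W$. The mark at $U_i$ toward $W$ is not a circle in $H$, by hypothesis if $i=0$ and by $\mathcal R_1^-$ otherwise. It is not a tail, since $W\notin\mathbf D$. So it is an arrowhead. If $i<k$, a tail at $B$ toward $W$ would violate (A1), so $\mathcal R_\star$ ensures an arrowhead there. This proves the claim.

Write $V\sqsubseteq W$ if $V\preceq W$ and every set $\mathbf Z_{AC}$ that contains $W$ contains $V$. This is a preorder, and by the claim it contains $\preceq_H$.

We now add tails to $\mathcal M$, in the spirit of the augmentation of Zhang (2008). Relate $V$ to $W$ if $\mathcal M$ has a tail path from $V$ to $W$, or if $V\sqsubseteq W$ and $W\not\preceq V$. This relation is contained in $\sqsubseteq$. It is transitive, since a composition involving a pair of the second kind is of the second kind.

Let $G$ have tails exactly on the related adjacent pairs. It satisfies (A1). It differs from $\mathcal M$ only by tails at the circles of ∘→ edges of $\mathcal P$, so it satisfies (A2). By Lemma 3, it is a member.

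The graph $G$ keeps the tails and inner arrowheads of $\mathcal M$. It also keeps every outer arrowhead $V$ ←∗ $W$ of $H_0$, because $V\not\sqsubseteq W$ for these. So $G$ is consistent with $H_0$, and hence with $H$. A loose arrowhead $V$ ←∗ $W$ of $H$ would satisfy $V\sqsubseteq W$ and $W\not\preceq V$, and would be a tail in $G$. Thus there is none.

**(ii)** Take a loose arrowhead $A$ ←∗ $C$ whose forward path $A=U_0,\dots,U_k=C$ is shortest. Every chord has an arrowhead at its earlier end.

If $U_i$ –∗ $U_{i+1}$ and $i\le k-2$, the mark at $U_{i+1}$ toward $U_{i+2}$ is not a circle. Otherwise $\mathcal R_1^-$ would apply if the triple is unshielded, and $\mathcal R_\star$ if it is shielded. So a tail at $A$ would make the path a tail path, contrary to (A1).

Hence $A$ ∘–∗ $U_1$, and this edge is inner. By $\mathcal R_1^-$, the vertices $U_1$ and $C$ are adjacent. They lie in different cells, so their edge is outer. If $k>2$, it carries a loose arrowhead with a shorter path. If $k=2$, it has a tail at $U_1$, and $\mathcal R_\star$ applies to the circle at $A$. Both are contradictions. ∎

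### C.4. Proof of Theorem 3

Assign marks to the critical circles in all $2^r$ ways. No resulting refinement has a critical circle. To see this, note that adding marks creates no forward paths. If an assignment makes an outer edge $AB$ bidirected, then $B\preceq_{H_0}C$ for some $C$ as in Definition 3. So every circle at $A$ toward a vertex $B'\preceq_{H_0}B$ was already critical.

For each assignment, compute the closure, a greedy peeling of it, and the graph $G$ constructed in Lemma 4. Keep the assignment if the peeling exists and $G$ is a member consistent with the assigned refinement. This can be checked in polynomial time by (F1) and (F2). A reference member is obtained by applying the same construction to $\mathcal P$.

A consistent assignment is kept, by Proposition 1 and Lemmas 2 and 4. An inconsistent one cannot pass the check. Thus $H_0$ is consistent exactly when some assignment is kept.

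The kept assignments partition the members consistent with $H_0$, and their closures are complete. So a mark is identifiable exactly when all these closures show it. ∎

### C.5. Proof of Theorem 4

Without selection bias, anterior sets are the sets closed under taking ancestors. By Lemma 2, the anterior sets of a consistent member are stable.

**Lemma 5.** *Let $\mathcal M$ be consistent with $H$, and let $X\in\mathbf Z=\mathrm{Anc}(Y,\mathcal M)$. Suppose $\mathbf N\subseteq\mathbf Z\setminus\{X\}$ is anterior and contains $\mathbf W(\mathcal M)$. Then*
$$\Gamma^+(\mathbf N)\cap\mathbf Z\subseteq\mathbf W(\mathcal M)=\Gamma(\mathbf N)\cap\mathbf N.$$

*Proof.* A path that certifies membership in $\Gamma^+(\mathbf N)\cap\mathbf Z$ or in $\Gamma(\mathbf N)\cap\mathbf N$ is a collider path of $\mathcal M$ inside $\mathbf Z$. It has an arrowhead at $X$, either by definition or because $X$ has no child in $\mathbf N$. So both sets lie in $\mathbf W(\mathcal M)$.

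Conversely, take a path that certifies $V\in\mathbf W(\mathcal M)$. All its vertices other than $X$ lie in $\mathbf W(\mathcal M)\subseteq\mathbf N$. A minimal collider subsequence is a collider path in $\mathcal P$, so $V\in\Gamma(\mathbf N)$. ∎

Next we associate a member $\mathcal M^*$ with any peeling through $\mathbf Z$, $\mathbf N\cup\{X\}$ and $\mathbf N$. Order the vertices first by the four *tiers*
$$\mathbf N<\{X\}<\mathbf Z\setminus(\mathbf N\cup\{X\})<\mathbf V\setminus\mathbf Z.$$
Break ties by a linear extension of the order on the equivalence classes of $\preceq_H$, and then by the numbering $\pi$ of Lemma 4. Let $\mathcal M^*$ have a tail at $V$ on $VW$ exactly when $V\preceq_H W$ and $V$ precedes $W$.

This relation is a strict partial order, so $\mathcal M^*$ is ancestral and has no undirected edge. It has the arrowheads of $H$, by the assumption of Section 4. The three prescribed sets are anterior in it. The definition also gives:

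- **(M1)** If $V,W$ are adjacent, $V\preceq_H W$ and $\pi(V)<\pi(W)$, then $V\to W$.
- **(M2)** An arrowhead $V$ ←∗ $W$ belongs to $H$ if $V$ is in an earlier tier than $W$, or if the edge is bidirected within one tier. In both cases $V\preceq_H W$ would produce a tail that the edge does not have.

By (M1), $\mathcal M^*$ has every tail of the member given by Lemma 4. By Lemma 3, it is a member, and it is consistent with $H$.

*Proof of Theorem 4.* Let $\mathcal M$ be as in the definition of $\mathcal W$. Put $\mathbf Z=\mathrm{Anc}(Y,\mathcal M)$ and $\mathbf N=\mathbf Z\setminus\mathrm{De}(X,\mathcal M)$. Lemma 5 gives condition 1 of Definition 4 and $\mathbf W(\mathcal M)=\Gamma(\mathbf N)\cap\mathbf N$.

The sets $\mathbf Z$, $\mathbf N\cup\{X\}$ and $\mathbf N$ are anterior, and every vertex of $\mathbf Z\setminus\{Y\}$ has a child in $\mathbf Z$. So removing sinks as in Lemma 2 gives condition 2.

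Conversely, take a witness and the member $\mathcal M^*$ of its peeling. By condition 2 and (M1), every vertex of $\mathbf Z\setminus\{Y\}$ has a child in $\mathbf Z$. Hence $\mathrm{Anc}(Y,\mathcal M^*)=\mathbf Z$.

Consider a collider path $\langle X,V_1,\dots,V_j\rangle$ of $\mathcal M^*$ that lies in $\mathbf Z$ and has an arrowhead at $X$. Suppose $V_i$ is the first of $V_1,\dots,V_j$ outside $\mathbf N$. If $i=1$, the arrowhead at $X$ is in $H$ by (M2). If $i>1$, all arrowheads of the path at $V_1,\dots,V_{i-1}$ are in $H$ by (M2). Either way $V_i\in\Gamma^+(\mathbf N)\cap\mathbf Z$, contrary to condition 1.

So $\mathbf W(\mathcal M^*)\subseteq\mathbf N$, and $\mathbf N$ contains no descendant of $X$. Lemma 5 gives $\Gamma(\mathbf N)\cap\mathbf N=\mathbf W(\mathcal M^*)\in\mathcal W$. ∎

### C.6. Proof of Proposition 2

Let $(\mathbf N_0,\mathbf Z_0)$ be the final pair of Algorithm 2. If Test accepts, then $\Gamma(\mathbf N_0)\cap\mathbf N_0$ lies in $\mathcal W$ by Theorem 4. It avoids $\mathbf O$, and it contains $\mathbf I$ because $\mathbf I\subseteq\mathbf N_0$ and $\mathbf I\subseteq\Gamma(\mathbf I)$.

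Conversely, suppose $\mathbf W(\mathcal M)\in\mathcal W$ contains $\mathbf I$ and avoids $\mathbf O$. Let $(\mathbf N,\mathbf Z)$ be the witness built from $\mathcal M$ in the proof of Theorem 4. Induction over the rounds gives $\mathbf N_0\subseteq\mathbf N$ and $\mathbf Z_0\subseteq\mathbf Z$. Since $\mathbf O\subseteq\Gamma(\mathbf N)$ and $\mathbf W(\mathcal M)=\Gamma(\mathbf N)\cap\mathbf N$, the set $\mathbf N_0$ avoids $\mathbf O$.

At the fixed point, condition 1 holds, and $\mathbf Z_0$ and $\mathbf N_0\cup\{X\}$ are stable. So is $\mathbf N_0=\mathbf N\cap(\mathbf N_0\cup\{X\})$.

Peel through these three sets. Then remove $\mathbf N_0$ in a reverse topological order of $\mathcal M$, which Lemma 2 and monotonicity permit. Let $\mathcal M^*$ be the associated member.

For $V\in\mathbf N_0\cup\{X\}$, let $V\to U$ begin a shortest directed path to $Y$ in $\mathcal M$. Then $U$ is removed before $V$. This holds by construction if $V\in\mathbf N_0$, and because $U\notin\mathbf N$ if $V=X$. By (M1) and (F5), the path is directed in $\mathcal M^*$.

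Thus the stable set $\mathrm{Anc}(Y,\mathcal M^*)$ contains $\mathbf N_0\cup\{X,Y\}$, and hence contains its hull $\mathbf Z_0$. It equals $\mathbf Z_0$, because $\mathbf Z_0$ is anterior in $\mathcal M^*$. Removing sinks of $\mathcal M^*$ through the three sets now gives condition 2. So Test accepts. ∎

### C.7. Proof of Theorem 5

The recursion preserves $\mathbf I\cup\mathbf O\subseteq\Gamma(\mathbf I)$, so Proposition 2 applies to every call.

Consider an accepted call with $\Gamma(\mathbf I)=\mathbf I\cup\mathbf O$. Let $\mathbf W\in\mathcal W$ contain $\mathbf I$ and avoid $\mathbf O$. By Theorem 4, every vertex of $\mathbf W$ is joined to $X$ by a collider path of $H$ inside $\mathbf W\cup\{X\}$. The first vertex after $X$ on this path that lies outside $\mathbf I$ would belong to $\Gamma(\mathbf I)\setminus\mathbf I=\mathbf O$, which is impossible. Hence $\mathbf W=\mathbf I$.

At every other accepted call, the two recursive calls partition the sets of $\mathcal W$ that contain $\mathbf I$ and avoid $\mathbf O$. So exactly the sets of $\mathcal W$ are output, each once.

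The recursion has depth at most $d$, and every accepted call leads to an output. There are therefore $O(d)$ tests before the first output, between consecutive outputs, and after the last. Each costs $O(d^4)$ by Appendix B, and only the recursion stack has to be stored. ∎
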